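# Bounding Worker Regret in Crowdsourcing Contests: A Descending-Auction Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing platform can only advise its workers which contests to enter, so its advice must leave little to gain from ignoring it. In the game of *self-selection in Tullock contests* (SSTC), such advice is known to exist under strong symmetry assumptions, while heterogeneous instances have been handled by heuristics. We give worst-case guarantees for heterogeneous instances. For lottery contests with arbitrary values and participation demands, our algorithm DARE finds in polynomial time an outcome in which no worker can multiply her utility by more than 7. If no winning probability in this outcome exceeds $\mu$, its overall effort is at least $1-9\mu$ times the optimum. When productivities and costs vary too, the best achievable factor lies between $\kappa$ and $7\kappa$, where $\kappa$ measures the misalignment between workers' values and competitive strengths. We also give a guarantee for heterogeneous decreasing returns, and show that general SSTC admits no finite factor. None of our bounds depends on the number of workers or contests.

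## 1 Introduction

On a contest platform, many problems are open at once, and workers decide for themselves which to attempt. Each decision changes the odds of everyone else in the same contest. A platform that recommends contests therefore has two concerns. Workers should have low *regret*, meaning little to gain by competing elsewhere, and clients should receive high *overall effort*.

Thach, Chan, Parkes, and Lakhani [17] study this problem through SSTC, in which contestants select contests and then play a Tullock contest in each. They ask for algorithms that meet both concerns in general games. We take up the worst-case form of their question.

> *For which heterogeneous SSTC games can an algorithm always keep every worker's regret within a constant multiple of her utility, and how much effort does this cost the platform?*

**Existing Efforts and Their Limits.** The greedy framework GRAF [17] finds a zero-regret outcome when each contestant values all contests equally, enters only one, and has identity production and cost functions. Its effort is proved optimal when, in addition, all contestants are identical and there are at least two per contest. Beyond these cases, the evidence for GRAF and its LLM-designed orderings is experimental. We know of no earlier constant-factor guarantee for contest-specific values, even for existence alone.

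**Our Approach.** We treat a contest's total production as a price. Each contest lowers its price gradually and makes better and better offers, and contestants hold on to their best offers. Two difficulties arise.

(Challenge I) Contestants are indivisible and of very different sizes. One strong arrival can reduce a weak member's utility to zero, so strong contestants must be settled first.

(Challenge II) A contest that was unattractive when a strong contestant settled may later lose its members, one by one, and become very attractive.

We work through utility scales from high to low. At each scale, a contest may *recall* the members it had at the start of that scale. Then either its price falls only a little, or it regains all of those members permanently.

**Contributions.**

1. We propose DARE, which computes a $7\kappa$-approximate pure equilibrium in polynomial time whenever production is proportional to cost (Theorem 2). The factor is **7** for every instance of the settings SSTC 1 and SSTC 2 of [17], whatever the values. It is also 7 when contestants agree on the prizes but have arbitrary contest-specific abilities.
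2. In SSTC 1 and SSTC 2, the effort lost relative to the optimum is at most a constant times the workers' total utility. The outcome is thus near-optimal whenever its contests are competitive (Theorem 3).
3. We give a second auction for heterogeneous decreasing returns (Theorem 4).
4. We show that no factor below $\kappa$ can be guaranteed (Theorem 5). Hence DARE is optimal up to the constant 7, and no factor is valid for all SSTC games.

**Outline.** Section 2 gives the model. Section 3 presents DARE, and Section 4 treats decreasing returns and the lower bound. Sections 5 and 6 discuss related work and conclude. Complete proofs are in the supplementary material at the end.

## 2 Preliminaries

### 2.1 Tullock Contest

Contestant $i$ has value $v_i$ for winning. Effort $e$ yields production $q_ie^{r_i}$ at cost $c_ie^{d_i}$, with all parameters positive. Winning probabilities are proportional to production. Define her *returns* and *strength* by
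$$\rho_i=r_i/d_i,\qquad w_i=q_i(\rho_iv_i/c_i)^{\rho_i}.$$
We assume $\rho_i\le1$ throughout, so that cost is convex in production. The case $\rho_i=1$ is that of *constant returns*, or lottery contests.

For $P\ge0$, the *share function* is $x_i(P)=\max\{0,1-P/w_i\}$ if $\rho_i=1$. If $\rho_i<1$, it is the unique $x\in(0,1]$ with
$$P=w_i(1-x)^{\rho_i}x^{\rho_i-1}.\tag{1}$$
This is the first-order condition of $i$ when total production is $P$.

**Theorem 1** ([9, 16]). *A contest among a set $S$ of at least two contestants has a unique pure-strategy Nash equilibrium (PSNE). Its total production $Y(S)$ is the unique solution of $\sum_{i\in S}x_i(Y)=1$. Contestant $i$ wins with probability $x=x_i(Y(S))$ and has utility $v_ix(1-\rho_i+\rho_ix)$.*

As in [17], a lone contestant wins with zero effort, which agrees with these formulas for $Y(S)=0$. We also set $Y(\emptyset)=0$. Share functions are strictly decreasing where positive, so
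$$Y(S)\le P\iff\sum_{i\in S}x_i(P)\le1.\tag{2}$$
In particular, adding contestants never lowers $Y$ and never raises an incumbent's utility.

### 2.2 Self-Selection in Tullock Contests

There is a set $N$ of $n$ contestants and a set $M$ of $m$ contests. Every parameter may depend on the pair $(i,j)$. An *outcome* $\mathbf a=(A_i)_{i\in N}$ gives each contestant a set $A_i$ of exactly $k_i$ contests, where $1\le k_i<m$. Let $S_j=\{i:j\in A_i\}$.

Write $S+i$ for $S\cup\{i\}$, and $u_{ij}(S)$ for the equilibrium utility of $i$ when contest $j$ is played by $S+i$. Then $u_i(\mathbf a)=\sum_{j\in A_i}u_{ij}(S_j)$, and a deviation to $A_i'$ earns $\sum_{j\in A_i'}u_{ij}(S_j)$.

**Definition 1.** For $\alpha\ge1$, an outcome is an *$\alpha$-PSNE* if no contestant $i$ has a deviation earning more than $\alpha u_i(\mathbf a)$. Equivalently, her regret is at most $(\alpha-1)u_i(\mathbf a)$.

Pairing the contests that a deviation adds with those it drops shows that the following *swap condition* is sufficient:
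$$u_{ij}(S_j)\le\alpha\,u_{ij'}(S_{j'})\qquad\text{for all }i\in N,\ j\notin A_i,\ j'\in A_i.\tag{3}$$

**Definition 2.** The *misalignment* of a game is
$$\kappa=\max_{j\in M}\ \max_{i,l\in N}\ \frac{v_{ij}}{v_{lj}}\min\Big\{1,\Big(\frac{w_{lj}}{w_{ij}}\Big)^2\Big\}.$$

Thus $\kappa=1$ means that, within each contest, value is nondecreasing in strength and grows at most quadratically. Under constant returns, $w_{ij}=v_{ij}q_{ij}/c_{ij}$. Then $\kappa$ is at most the largest within-contest ratio of values, and also at most the largest within-contest ratio of the abilities $q_{ij}/c_{ij}$. In particular, $\kappa=1$ in two basic models:

- *Linear SSTC*, where $q_{ij}=r_{ij}=c_{ij}=d_{ij}=1$ and the $v_{ij}$ and $k_i$ are arbitrary. This contains SSTC 1 and SSTC 2 of [17].
- Constant returns with common prizes $v_{ij}=v_j$ and arbitrary $q_{ij}$, $c_{ij}$, and $k_i$.

### 2.3 Platform Objective

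The overall effort $OE(\mathbf a)$ is the sum of all equilibrium efforts. Let $\mathbf a^{\rm opt}$ maximize it over all outcomes. The participation constraints of [17] hold automatically, because the utilities in Theorem 1 are nonnegative. In linear SSTC, $OE(\mathbf a)=\sum_jY_j(S_j)$. We write $U(\mathbf a)=\sum_iu_i(\mathbf a)$.

## 3 DARE: A Descending Auction with Recall for SSTC

This section presents the **D**escending **A**uction with **RE**call for games with constant returns and rational parameters.

**Margins.** Utility under constant returns is $v_{ij}x_{ij}^2$, and we work with an approximation of its square root. Let $\gamma=1.001$, and compute rationals $\beta_{ij}>0$ with $v_{ij}/\gamma\le\beta_{ij}^2\le v_{ij}$. Define
$$b_j(w)=\min_{l\in N}\beta_{lj}\max\{1,w/w_{lj}\},\qquad 
g_j(w,P)=\begin{cases}b_j(w)(1-P/w)&\text{if }w>P,\\0&\text{otherwise.}\end{cases}$$
Put $b_{ij}=b_j(w_{ij})$. The *margin* of $i$ at price $P$ is $g_{ij}(P)=g_j(w_{ij},P)$, and her *entry margin* against $S$ is $\omega_{ij}(S)=g_{ij}(Y_j(S+i))$. Definition 2 gives $b_{ij}^2\le v_{ij}\le\gamma\kappa b_{ij}^2$, so
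$$\omega_{ij}(S)^2\le u_{ij}(S)\le\gamma\kappa\,\omega_{ij}(S)^2.\tag{4}$$

**Offers.** Let $\ell_0>0$ be a lower bound on all positive entry margins. An explicit choice is given in the proof. The *levels* are $L=\{\ell_0\gamma^e:e=0,1,\dots\}$.

Contest $j$ has an *offer* $(i,\ell)$ for each $i\in N$ and each level $\ell\le b_{ij}$. Its *price* is $w_{ij}(1-\ell/b_{ij})$, the price at which $i$ has margin $\ell$. Each contest makes its offers in order of nonincreasing price. We let $o_{ij}$ be the highest level that $j$ has offered to $i$, and $P_j$ the price of its latest offer.

**Phases.** Let $\Lambda$ be the least integer power of $\gamma$ that is at least $2.62$, so $\Lambda<2.623$. Let $T$ be the least positive integer with $\ell_0\Lambda^T\ge\max_{i,j}b_{ij}$. Set $\phi_t=\ell_0\Lambda^{T-t}\in L$ for $t=0,\dots,T$.

In phase $t$, contest $j$ is *slack* if some $i\notin S_j$ and some level $\ell\ge\phi_t$ satisfy $o_{ij}<\ell\le\omega_{ij}(S_j)$. In words, some outsider would obtain a large margin by entering, and more than she has been offered.

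The *homes* $H_i$ of $i$ are the contests she holds at the start of the phase. She ranks contests by the score
$$\sigma_{ij}=\begin{cases}\infty&\text{if }j\in H_i\text{ and }o_{ij}\ge\phi_t,\\ \min\{o_{ij},\phi_t\}&\text{otherwise.}\end{cases}$$
Truncation at $\phi_t$ addresses Challenge I. The infinite score is the right of recall, which addresses Challenge II.

**Algorithm 1: DARE**

1. Set $A_i=\emptyset$, $o_{ij}=0$, and $P_j=\max_iw_{ij}$ for all $i,j$.
2. For $t=1,\dots,T$, set $H_i=A_i$ for all $i$, and repeat the following while some contest $j$ is slack.
   - Take the next offer $(l,\ell)$ of $j$. Set $o_{lj}=\ell$ and set $P_j$ to its price.
   - If $l\notin S_j$ and $|A_l|<k_l$, then $l$ joins $j$.
   - Otherwise, if $l\notin S_j$ and $\sigma_{lj}>\min_{h\in A_l}\sigma_{lh}$, then $l$ leaves a contest attaining this minimum and joins $j$.
3. Complete each $A_i$ arbitrarily to size $k_i$.

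### 3.1 Low-Regret Contestants

**Theorem 2.** *Every SSTC game with constant returns has a $7\kappa$-PSNE. For rational input, Algorithm 1 outputs one in polynomial time. In particular, it outputs a $7$-PSNE in linear SSTC, and in constant-returns SSTC with common prizes.*

*Proof Sketch.* Superscript $t$ denotes the state at the end of phase $t$, and superscript $0$ the initial state. The proof rests on two claims. The first says that accepted offers are always honored.

**Claim 1.** *A slack contest always has an offer left, and $Y_j(S_j)\le P_j$ throughout Step 2.*

The second says that phases $t,t+1,\dots$ together can improve an outside option by only $O(\phi_t)$.

**Claim 2.** *If $i\notin S_j^T$, then for every $t\in\{1,\dots,T\}$,*
$$\omega_{ij}(S_j^T)\le\max\Big\{\phi_{t-1},\ \gamma\Big(g_{ij}(P_j^{t-1})+\frac{\Lambda}{\Lambda-1}\phi_t\Big)\Big\}.$$

A contestant who settles in phase $t$ holds an offer $z\ge\phi_t$. We show that her margins at the start of that phase, in the contests she ends up outside, were at most $\gamma z$. Her final entry margins there are therefore at most $2.623z$, and $\gamma\cdot2.623^2<7$. ∎

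### 3.2 Platform Near-Optimality

Low regret cannot always be combined with a positive fraction of the optimal effort. Consider linear SSTC with $n=m=2$, $v_{11}=v_{22}=1$, and $v_{12}=v_{21}=1/(5\alpha)$. Each contestant earns at least $1/4$ in her preferred contest and at most $1/(5\alpha)$ in the other. The only $\alpha$-PSNE thus separates them, with $OE=0$ and $U=2$, whereas $OE(\mathbf a^{\rm opt})=1/(5\alpha+1)$.

In this example the platform's loss is a constant fraction of what the workers keep. It is never more than a constant multiple.

**Theorem 3.** *In linear SSTC, every $\alpha$-PSNE $\mathbf a$ satisfies*
$$OE(\mathbf a^{\rm opt})\le OE(\mathbf a)+(\alpha+\tfrac54)\,U(\mathbf a).$$
*Consequently, if no winning probability in the output $\mathbf a$ of DARE exceeds $\mu<1$, then $OE(\mathbf a)\ge(1-9\mu)\,OE(\mathbf a^{\rm opt})$, and each contestant $i$ has regret at most $6\mu^2k_i\max_jv_{ij}$.*

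The platform can read $\mu$ off the output, so it can certify near-optimality without computing $\mathbf a^{\rm opt}$.

## 4 Beyond Constant Returns and Aligned Values

### 4.1 Decreasing Returns

When returns are bounded away from 1, shares respond to prices with bounded elasticity. A one-phase auction then suffices, even if returns differ within a contest.

**Theorem 4.** *Suppose $\rho_{ij}\le1-\varepsilon$ for all $i,j$, where $0<\varepsilon<1$. Then there is an outcome in which no contestant can multiply her winning probability by more than $6/\varepsilon$ by exchanging one of her contests for another. If each contestant's values lie within a factor $R$ of one another, this outcome is a $(6R/\varepsilon^2)$-PSNE.*

*It is found by an auction with $O(nm\,\varepsilon^{-1}\log(2nW))$ offers, where $W$ is the largest within-contest ratio of strengths.*

### 4.2 Unavoidable Regret

**Theorem 5.** *For every $\rho\in(0,1]$ and all $\kappa_0>\alpha\ge1$, there is a single-selection SSTC game with all returns equal to $\rho$, misalignment at most $\kappa_0$, and no $\alpha$-PSNE.*

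*Proof Sketch.* A very weak contestant would rather face one very strong rival, who barely works, than two moderate rivals, who compete hard. We arrange that her flight from the moderate pair sets off a chain of displacements, which ends with the strong rival entering the contest she left. The pair then leaves, and she wants to return. Each link of the chain can raise the utility at stake by a factor approaching $\kappa_0/\alpha>1$, so a long chain lets her tiny stake control a large one. ∎

Under constant returns, the best factor valid for all games of misalignment at most $\kappa$ therefore lies in $[\kappa,7\kappa]$. Theorem 5 also shows that the utility guarantee in Theorem 4 needs some restriction on values.

## 5 Related Work

**Self-Selection in Tullock Contests.** The closest work is that of Thach et al. [17] and its precursor by Chan, Parkes, and Lakhani [6], which also studies the price of anarchy. Bernergård and Wärneryd [2] give conditions under which self-allocation maximizes aggregate effort. Cohen, Rabi, and Sela [8] give an algorithmic analysis of two-stage parallel contests. As summarized in [17], both of these models have single selection and contestants who agree on each contest's value. Theorem 2 needs neither assumption.

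**Other Contest Models.** Selection among contests has also been studied with all-pay rules [10] and with equally shared prizes [11]. He et al. [13] show that, with increasing returns, deciding whether even a single Tullock contest has a PSNE is NP-complete.

**Congestion Games.** SSTC resembles a congestion game with player-specific payoffs and with weights that depend on the resource and on its other users. Milchtaich [15] showed that combining weights with player-specific payoffs can destroy pure equilibria. Ackermann et al. [1] obtain existence for unweighted singleton games with priorities. For weighted games with general costs, no constant approximation factor is possible [7].

**Algorithmic Ideas.** DARE builds on deferred acceptance [12] and on scaling in auction algorithms [3]. Settling players in phases of decreasing payoff scale is the method of Caragiannis et al. [5]. Kawase and Iwasaki [14] combine deferred acceptance with packing rules that exploit slack, and the auction of Theorem 4 is in that spirit. The proof of Theorem 3 follows the usual price-of-anarchy pattern of summing deviations toward the optimum [4]. The ingredient we add is the recall rule, together with its analysis in Claim 2.

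## 6 Conclusion

Under constant returns, the worst-case relative regret that a platform must accept is determined, up to a factor of 7, by the misalignment between values and strengths. Heterogeneous values alone, or heterogeneous abilities alone, cost only a constant, and DARE attains this constant in polynomial time. In linear SSTC, the same recommendations are near-optimal for the platform whenever the resulting contests are competitive.

**Limitations and Future Work.** We do not claim that the constants 7 and $6R/\varepsilon^2$ are optimal. Our positive results do not cover games that mix constant and decreasing returns. Nor do they cover increasing returns, which occur in the random instances SSTC 3 and SSTC 4 of [17]. The effort guarantee is for linear SSTC only, and the auction of Theorem 4 assumes exact comparisons of real numbers. It would be interesting to know whether $R$ in Theorem 4 can be replaced by a within-contest quantity such as $\kappa$.

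## A Supplementary Material

### A.1 Missing Proofs

#### Proof for Theorem 2

We first record the properties of margins and the invariants of the auction.

**Lemma 1.** *Fix a contest $j$.*

*(a) $g_j(w,P)$ is nondecreasing in $w$. It is nonincreasing in $P$, strictly so where positive.*

*(b) If $0\le P'\le P$, then $g_j(w,P')\le g_j(w,P)+g_j(P,P')$.*

*(c) $\omega_{ij}(S)$ is nonincreasing in $S$. If $i,l\notin S$ and $w_{ij}\le w_{lj}$, then $Y_j(S+i)\le Y_j(S+l)$ and $\omega_{ij}(S)\le\omega_{lj}(S)$.*

*Proof.* The function $b_j(w)$ is positive and nondecreasing, and $b_j(w)/w$ is nonincreasing, because each term in its defining minimum has these properties. This gives (a).

Part (b) is trivial if $P'=P$, and follows from (a) if $w\le P$. If $w>P>P'$, then
$$g_j(w,P')-g_j(w,P)=\frac{b_j(w)}{w}(P-P')\le\frac{b_j(P)}{P}(P-P')=g_j(P,P').$$

In (c), the first two assertions follow from (2), since $x_{ij}\le x_{lj}$ pointwise. An entrant's share is $1-\sum_{h\in S}x_{hj}(Y)$, where $Y$ is the total production after entry. Hence $l$ obtains at least the share that $i$ does. Also $b_{lj}\ge b_{ij}$. ∎

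Because offers are made in order of price, at all times
$$o_{ij}\le g_{ij}(P_j),\qquad\text{and every level }\ell<g_{ij}(P_j)\text{ satisfies }\ell\le o_{ij}.\tag{S1}$$
Each contestant receives the offers of a contest at consecutive increasing levels. During Step 2, $j\in A_i$ implies $o_{ij}>0$. Call the pair $(i,j)$ *pinned* if $\sigma_{ij}=\infty$.

**Lemma 2.** *The following hold between iterations of Step 2.*

*(a) If $j\notin A_i$ and $o_{ij}>0$, then $|A_i|=k_i$ and $\sigma_{ih}\ge\sigma_{ij}$ for every $h\in A_i$.*

*(b) If $(i,j)$ is pinned, then $j\in A_i$ now and at all later times.*

*(c) For $1\le t\le T$ and $i\notin S_j^t$, we have $\omega_{ij}(S_j^t)<\max\{\phi_t,\gamma o_{ij}^t\}$.*

*Proof.* (a) An iteration raises at most one score, and the contestant concerned then keeps her best positive scores, up to $k_i$ of them. So (a) is preserved within a phase. At the end of phase $t$, it implies
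$$\min\{o_{ih},\phi_t\}\ge\min\{o_{ij},\phi_t\}\qquad(h\in A_i,\ j\notin A_i).\tag{S2}$$
This inequality persists with $\phi_{t+1}$ in place of $\phi_t$. Contests outside $A_i$ are not homes in the new phase, so (a) holds when it begins.

(b) If $(i,j)$ were pinned with $j\notin A_i$, then by (a) contestant $i$ would hold $k_i$ other contests of infinite score. She would have $k_i+1$ homes, which is impossible. A pinned pair stays pinned for the rest of the phase. Then $j$ is a home in the next phase, where the pair is pinned again.

(c) Suppose $\omega_{ij}(S_j^t)\ge\phi_t$, and let $\ell$ be the largest level not exceeding it. Then $\ell\ge\phi_t$. Since $j$ is not slack, $\ell\le o_{ij}^t$, and so $\omega_{ij}(S_j^t)<\gamma\ell\le\gamma o_{ij}^t$. ∎

*Proof of Claim 1.* The inequality holds initially, and departures preserve it. Suppose $j$ is slack, as witnessed by $i\notin S_j$ and the level $\ell^*$. The offer $(i,\ell^*)$ exists because $\ell^*\le\omega_{ij}(S_j)\le b_{ij}$, and it has not yet been made. By Lemma 1(a), its price is at least $Y_j(S_j+i)$. So the next offer $(l,\ell)$ exists, and its price $\pi$ satisfies
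$$\pi\ge Y_j(S_j+i)\ge Y_j(S_j).$$
This settles the case in which nobody joins.

Suppose $l$ joins. Then $\ell\le\phi_t$. Indeed, otherwise her previous offer from $j$ was already at least $\phi_t$, so her score does not change, and by Lemma 2(a) she does not join.

If $w_{lj}\le w_{ij}$, Lemma 1(c) gives $Y_j(S_j+l)\le Y_j(S_j+i)\le\pi$. If $w_{lj}>w_{ij}$, it gives
$$g_{lj}(Y_j(S_j+l))=\omega_{lj}(S_j)\ge\omega_{ij}(S_j)\ge\phi_t\ge\ell=g_{lj}(\pi)>0,$$
and again $Y_j(S_j+l)\le\pi$. ∎

*Proof of Claim 2.* Call phase $s$ *steep* if $g_j(P_j^{s-1},P_j^s)>\phi_s$.

Suppose $s$ is steep, and let $l\in S_j^{s-1}$. Since $o_{lj}^{s-1}>0$, (S1) gives $w_{lj}>P_j^{s-1}$. By Lemma 1(a), $g_{lj}(P_j^s)>\phi_s$, so $o_{lj}^s\ge\phi_s$ by (S1). As $j$ is a home of $l$ in phase $s$, the pair $(l,j)$ is pinned at the end of that phase. Lemma 2(b) now gives
$$S_j^{s-1}\subseteq S_j^T.\tag{S3}$$

Let $s$ be the first steep phase with $s\ge t$, or $s=T+1$ if there is none. In both cases (S3) holds, so $i\notin S_j^{s-1}$. By Lemma 1(c), Lemma 2(c), and (S1),
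$$\omega_{ij}(S_j^T)\le\omega_{ij}(S_j^{s-1})\le\max\{\phi_{s-1},\ \gamma g_{ij}(P_j^{s-1})\}.$$
For $s=1$, the second inequality holds because $\omega_{ij}\le b_{ij}\le\phi_0$.

None of the phases $t,\dots,s-1$ is steep. Applying Lemma 1(b) to each of them,
$$g_{ij}(P_j^{s-1})\le g_{ij}(P_j^{t-1})+\sum_{p=t}^{s-1}\phi_p\le g_{ij}(P_j^{t-1})+\frac{\Lambda}{\Lambda-1}\phi_t.$$
Since $\phi_{s-1}\le\phi_{t-1}$, the claim follows. ∎

**The swap condition after Step 2.** Let $j'\in A_i^T$ and $j\notin A_i^T$, and put $z=o_{ij'}^T$. Claim 1 and (S1) give $\omega_{ij'}(S_{j'}^T)\ge z$.

Let $t$ be the first phase with $j'\in A_i^t$ and $o_{ij'}^t\ge\phi_t$. It exists because $\phi_T=\ell_0$. Then $z\ge\phi_t$.

We show that $o_{ij}^{t-1}\le z$. This is clear if $o_{ij}^{t-1}<\phi_t$, so suppose $o_{ij}^{t-1}\ge\phi_t$, which forces $t\ge2$. Then $j\notin A_i^{t-1}$, since otherwise $(i,j)$ would be pinned in phase $t$.

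By Lemma 2(a) and (S2), $A_i^{t-1}$ consists of $k_i$ contests, each of which has offered $i$ at least $\phi_t$. All of them are pinned in phase $t$, so $A_i^{t-1}=A_i^T$, and this set contains $j'$. The minimality of $t$ gives $o_{ij'}^{t-1}<\phi_{t-1}$. Now (S2) for phase $t-1$ gives $o_{ij}^{t-1}\le o_{ij'}^{t-1}\le z$, as required.

Thus $\gamma z$ is a level exceeding $o_{ij}^{t-1}$, and (S1) yields $g_{ij}(P_j^{t-1})\le\gamma z$. Since $\Lambda/(\Lambda-1)\le2.62/1.62<1.618$, Claim 2 gives
$$\omega_{ij}(S_j^T)\le z\max\{\Lambda,\ \gamma(\gamma+1.618)\}\le2.623\,z.$$
By (4),
$$u_{ij}(S_j^T)\le1.001\cdot2.623^2\,\kappa z^2\le7\kappa\,u_{ij'}(S_{j'}^T).$$

**Step 3.** Suppose $|A_i^T|<k_i$. For every $j\notin A_i^T$, Lemma 2(a) gives $o_{ij}^T=0$. Lemma 2(c) then gives $\omega_{ij}(S_j^T)<\ell_0$, so this entry margin is zero. Hence $Y_j(S_j^T+i)=Y_j(S_j^T)$, and $i$ has share zero at this total.

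Adding any number of such contestants leaves every $Y_j$, and every incumbent's utility, unchanged. It cannot raise an entry utility. So (3) still holds with $\alpha=7\kappa$ for contestants whose demand was already met. For the others, the left side of (3) is zero. Nothing so far has used rationality, which proves existence.

**Running time.** For rational input, write $1/w_{lj}=z_{lj}/Q_j$ with positive integers $z_{lj},Q_j$ of polynomial length. If $I$ is the set of members with positive share, then $i\in I$ has share
$$1-\frac{(|I|-1)z_{ij}}{\sum_{l\in I}z_{lj}}\ \ge\ \frac1{\sum_{l\in N}z_{lj}}.$$
We may therefore take $\ell_0=\min_{i,j}\big(b_{ij}/\sum_{l\in N}z_{lj}\big)$. Then $T$, the number of offers, and the lengths of all levels and prices are polynomial in the input length.

Every iteration consumes one offer. Slackness is tested in polynomial time, because $Y_j(S)$ solves a piecewise linear equation with at most $n$ breakpoints. ∎

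#### Proof for Theorem 3

Fix a contest and omit its index. Here $w_i=v_i$.

**Lemma 3.** *For any sets $S,S'$ of contestants,*
$$Y(S')-Y(S)\le\sum_{i\in S'}u_i(S)+\frac54\sum_{i\in S}u_i(S).$$

*Proof.* Put $E=Y(S)$ and $E'=Y(S')$, and assume $E'>E$. Let $I=\{i\in S':v_i>E'\}$, so that $\sum_{i\in I}(1-E'/v_i)=1$. Write $z_i=x_i(Y(S+i))$.

Suppose first that $z_i\ge\frac12(1-E/v_i)$ for all $i\in I$. By the AM–GM inequality,
$$u_i(S)\ge\frac{(v_i-E)^2}{4v_i}\ge\Big(1-\frac{E'}{v_i}\Big)(E'-E).$$
Summing over $I$ proves the lemma.

Otherwise, take $i\in I$ with $z_i<\frac12(1-E/v_i)$. Then $i\notin S$, and $F=Y(S+i)$ satisfies $(v_i+E)/2<F<v_i$. Let $J$ be the set of members of $S$ with positive share at $F$. It is nonempty because $z_i<1$.

If $|J|\ge2$, then $\sum_{l\in J}F/v_l=|J|-1+z_i\ge1$. Therefore
$$z_i=\sum_{l\in S}\big(x_l(E)-x_l(F)\big)\ge(F-E)\sum_{l\in J}\frac1{v_l}\ge\frac{F-E}{F}>\frac{v_i-F}{v_i}=z_i,$$
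a contradiction.

So $J$ has one member, of value $\bar v$. Then $F=v_i\bar v/(v_i+\bar v)$, and $z_i<1/2$ gives $v_i<\bar v$. Moreover,
$$E<2F-v_i=\frac{v_i(\bar v-v_i)}{\bar v+v_i}\le\frac{\bar v}{5},$$
because $5v_i^2-4v_i\bar v+\bar v^2\ge0$. In $S$, this member has utility
$$(\bar v-E)^2/\bar v\ge\tfrac45(\bar v-E)\ge\tfrac45(E'-E).\qquad∎$$

Apply Lemma 3 to each contest, with $S$ taken from $\mathbf a$ and $S'$ from $\mathbf a^{\rm opt}$, and add the inequalities. The first sums add up to the contestants' utilities from deviating unilaterally to their selections in $\mathbf a^{\rm opt}$. These total at most $\alpha U(\mathbf a)$, which proves the first assertion.

A member of contest $j$ with share $0<x\le\mu$ has utility
$$v_{ij}x^2=Y_j(S_j)\frac{x^2}{1-x}\le Y_j(S_j)\,x\,\frac{\mu}{1-\mu}.$$
Hence $U(\mathbf a)\le\frac{\mu}{1-\mu}OE(\mathbf a)$. With $\alpha=7$,
$$OE(\mathbf a)\ge\frac{1-\mu}{1+7.25\mu}\,OE(\mathbf a^{\rm opt})\ge(1-9\mu)\,OE(\mathbf a^{\rm opt}).$$
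Finally, the regret of $i$ is at most $6u_i(\mathbf a)\le6\mu^2k_i\max_jv_{ij}$. ∎

#### Proof for Theorem 4

Let $\theta=1+\varepsilon$. For every share function and every $P>0$,
$$x(P/\theta)\le3x(P),\qquad\text{and}\qquad x(P/\theta)\ge\theta x(P)\ \text{ if }x(P)\le\tfrac14.\tag{S4}$$
To see this, put $x=x(P)$ and $x'=x(P/\theta)\ge x$. By (1), the quantity $Px^{1-\rho}=w(1-x)^\rho$ decreases with the share, so $x'/x\le\theta^{1/\varepsilon}<3$. Also, $Px=w(x(1-x))^\rho$ increases with the share on $(0,\frac12]$. This gives the second inequality if $x'\le\frac12$. Otherwise $x'>\frac12\ge\theta x$.

Next, every equilibrium share is at least $x_{\min}=(2nW)^{-1/\varepsilon}$. Indeed, some member $l$ has share at least $1/n$, so $Y\le nw_l$ by (1). A member $i$ with share $x\le\frac12$ then has $x^{1-\rho_i}\ge1/(2nW)$.

**The auction.** Let $\ell_0$ be the largest power of 2 below $\varepsilon x_{\min}/3$. The levels are now $\ell_0,2\ell_0,\dots,\frac14$, which gives the stated number of offers. The price of the offer $(i,\ell)$ of contest $j$ is the $\pi$ with $x_{ij}(\pi)=\ell$. Each contest lists its offers by nonincreasing price. Initially $A_i=\emptyset$ and $o_{ij}=0$.

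While the first offer $(i,\ell)$ on the list of some contest $j$ has price $\pi\ge\theta Y_j(S_j)$, remove it from the list and proceed as follows.

- If $i\notin S_j$ and $Y_j(S_j+i)>\pi$, then *bar* $i$ from $j$ by deleting her remaining offers from its list.
- Otherwise set $o_{ij}=\ell$. If $i\notin S_j$, she joins $j$ when $|A_i|<k_i$ or $\ell>\min_{h\in A_i}o_{ih}$. If she already held $k_i$ contests, she leaves one attaining that minimum.

By construction, $Y_j(S_j)$ never exceeds the price of the last offer processed by $j$. So every member $i$ has share at least $o_{ij}$. Lemma 2(a) holds, by the same argument, with $o_{ij}$ as the score. Call a member with $o_{ij}=\frac14$ an *anchor*. Anchors never leave.

**Outside options.** At termination, let $i\notin S_j$, $z=x_{ij}(Y_j(S_j+i))$, and $\bar\ell=\max\{2o_{ij},\ell_0\}$. We claim that
$$z\le3\bar\ell/\varepsilon.\tag{S5}$$
This is trivial if $o_{ij}=\frac14$. Otherwise let $\pi$ be the price of $(i,\bar\ell)$.

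If this offer is still on the list, then $\pi<\theta Y_j(S_j)$, and (S4) gives $z\le x_{ij}(\pi/\theta)\le3\bar\ell$.

If it is not, then $i$ was barred at this offer. Let $S$ be the set of members at that moment, and $B\subseteq S$ the anchors. Put
$$\delta=1-\sum_{l\in B}x_{lj}(\pi),\qquad Z=\sum_{l\in S\setminus B}x_{lj}(\pi).$$
Every $l\in S\setminus B$ still had the offer $(l,\frac14)$ on the list, so $x_{lj}(\pi)\le\frac14$. Since $Y_j(S)\le\pi/\theta$, (2) and (S4) give $\theta Z\le\delta$. Since $i$ was barred, $\bar\ell+Z>\delta$. Together these yield $\delta<\theta\bar\ell/\varepsilon\le2\bar\ell/\varepsilon$.

Now let $F=Y_j(S_j+i)$ for the final set $S_j$, which contains $B$. If $F\ge\pi$, then $z\le\bar\ell$. If $F<\pi$, then $z\le1-\sum_{l\in B}x_{lj}(F)\le\delta$. This proves (S5).

**The outcome.** If $o_{ij}=0$ for some $j\notin A_i$, then (S5) gives $z<x_{\min}$, which is impossible. So $o_{ij}>0$ for all $j\notin A_i$, and therefore $|A_i|=k_i$.

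For $j\notin A_i$ and $j'\in A_i$, the share of $i$ in $j'$ is at least $o_{ij'}\ge o_{ij}\ge\varepsilon z/6$. This proves the first assertion. By Theorem 1, the utility from share $x$ lies between $\varepsilon vx$ and $vx$. Hence (3) holds with $\alpha=6R/\varepsilon^2$. ∎

#### Proof for Theorem 5

Values and strengths can be prescribed independently by choosing $q_{ij}$. With common returns $\rho$, stronger members have weakly larger shares. In a contest with two members, shares are proportional to strengths, by (1). The utility from share $x$ is $vh(x)$, where $h(x)=x(1-\rho+\rho x)\in[x^2,x]$.

The contestants are two *twins* and a chain $i_0,\dots,i_D$. The contests are a *hub*, chain contests $1,\dots,D$, and one side contest for each twin. The following table lists the relevant pairs.

| Contest | Contestant | Value | Strength |
|---|---|---|---|
| hub | each twin | $1$ | $1$ |
| hub | $i_0$ | $1$ | $\eta$ |
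| hub | $i_D$ | $1$ | $G=10\alpha^2$ |
| side contest | its twin | $1/(10\alpha)$ | $1$ |
| $s\in\{1,\dots,D\}$ | $i_s$ | $V_s$ | $1$ |
| $s\in\{1,\dots,D\}$ | $i_{s-1}$ | $V_s/\kappa_0$ | $G'=16\alpha\kappa_0V_D$ |

Every unlisted pair has value and strength $\delta$.

**Parameters.** For $\eta\le\frac12$, let $V_0=h(\eta/(\eta+G))$. This is the utility of $i_0$ when she faces only $i_D$ in the hub.

When she faces both twins, total production is at least $2^{1-2\rho}\ge\frac12$. If $\rho=1$, her utility is then zero. If $\rho<1$, it is at most $(2\eta)^{1/(1-\rho)}$, whereas $V_0\ge(1-\rho)\eta/(1+G)$. We can therefore fix $\eta$ so small that her utility against both twins is below $V_0/(4\alpha\kappa_0)$.

Fix $\lambda\in(1,\kappa_0/\alpha)$ and put $V_s=\lambda^sV_0$. Let $D$ be the least integer with $V_D>\alpha$. Since $V_0<1$, we have $D\ge1$.

Finally, take $\delta$ small. Each contestant is the strongest in one of her listed contests, where she can always secure $1/n^2$ of her value. For small $\delta$, therefore, no $\alpha$-PSNE uses an unlisted pair.

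The misalignment is at most $\kappa_0$ for small $\delta$. Indeed, listed values within a contest differ by a factor of at most $\kappa_0$. The term in Definition 2 is at most 1 if $i$ is unlisted. It is $v_{ij}\delta/w_{ij}^2\le1$ if only $l$ is unlisted.

**Forced choices.** Suppose an $\alpha$-PSNE exists. Call contest $s$ the *first* contest of $i_s$ and contest $s+1$ her *second*, where both $0$ and $D+1$ denote the hub.

In her second contest, $i_s$ earns less than $V_s/\alpha$, because her value there is $\lambda V_s/\kappa_0$ for $s<D$ and 1 for $s=D$. Being the strongest there, she earns at least $V_s/(4\kappa_0)$ if $s<D$, and at least $1/16$ if $s=D$.

For $s\ge1$, her first contest pays $V_s$ if $i_{s-1}$ is absent, and less than $V_s/G'$ if $i_{s-1}$ is present. By the choice of $G'$, contestant $i_s$ is thus in her second contest exactly when $i_{s-1}$ is in hers. It follows that exactly one of $i_0$ and $i_D$ is in the hub.

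A twin earns $1/(10\alpha)$ in her side contest. In the hub she earns at least $1/9$ if $i_D$ is absent, and less than $1/(10\alpha^2)$ if $i_D$ is present. So both twins are in the hub if $i_D$ is absent, and neither is otherwise.

**The contradiction.** If $i_0$ is in the hub, she faces both twins and earns less than $V_0/(4\alpha\kappa_0)$, while contest 1 would pay her at least $V_0/(4\kappa_0)$. If she is in contest 1, she earns less than $V_0/\alpha$, while the hub contains only $i_D$ and would pay her $V_0$. In both cases she has a deviation earning more than $\alpha$ times her utility. ∎
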